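\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bfbeta}{\boldsymbol{\beta}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{P\'olya trees for deconvolution in high-dimensional logistic regression:\\ exact conditions for fixed designs, and oracle risk}
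\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an unknown, compactly supported distribution $G_0$ from a generalized linear model whose $n$ coefficients are i.i.d.\ draws from $G_0$, when the number of observations is proportional to $n$. The design is any deterministic matrix with bounded operator norm and uniformly small entries. For logistic regression, we prove that the P\'olya tree posterior of \citet{wwyb} concentrates exponentially fast at every $G_0$ if and only if the design stays away from two symmetries: its row sums must not vanish on average, and its columns must not cancel in pairs. No smoothness of $G_0$ and no tuning of the depth are needed. The two conditions are also sufficient for probit and other models. We then show that, in logistic regression with a Gaussian design, the posterior mean of the coefficients attains the risk of the oracle Bayes rule. For isotropic designs it is asymptotically as good as the best permutation-equivariant estimator, uniformly over bounded coefficient vectors.
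\end{abstract}

\section{Introduction}
\label{sec:intro}

When a model has many parameters that play the same role, the empirical Bayes approach treats them as a sample from an unknown population,
\begin{equation}
\label{eq:iid}
\beta_{0j}\overset{iid}{\sim}G_0,\qquad j=1,\dots,n,
\end{equation}
and lets the data determine $G_0$. Recovering $G_0$ is called deconvolution. In the classical sequence model each parameter has its own observation, and one can use nonparametric maximum likelihood \citep{kw} or put a prior on $G_0$, such as a P\'olya tree \citep{lavine}. In that model, nonparametric Bayes rules can perform nearly as well as an oracle who knows $G_0$; see \citet{ik} and the references there.

Regression is harder, because every observation involves all the parameters. Most of the theory concerns the linear model $\bY=X\bfbeta_0+\boldsymbol\epsilon$ with $X\in\RR^{m\times n}$. \citet{mss} proved that the nonparametric maximum likelihood estimator is consistent for well-conditioned designs with $m\ge n$, and \citet{fgsw} extended this to a class of designs that allows $m<n$. \citet{fsww} gave a method of moments that works under lower bounds on the power sums $\sum_{j,l}(X^\top X)_{jl}^k$, and showed that $m\ge n^{1-o(1)}$ is the sample complexity for a broad class of designs. On the Bayesian side, \citet{sw} proved sup-norm contraction of the P\'olya tree posterior when the noise in each coefficient vanishes fast enough.

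The method analyzed by Shenoy and Weinstein was proposed by \citet{wwyb} for \emph{generalized} linear models,
\begin{equation}
\label{eq:glm}
Y_i\mid\bfbeta_0\overset{ind}{\sim}f(\cdot\mid x_i^\top\bfbeta_0),\qquad i=1,\dots,m,
\end{equation}
where $x_i^\top$ is the $i$th row of $X$. A leading example is logistic regression in the setting of \citet{sc}, where $m/n$ is fixed and the entries of $X$ have order $n^{-1/2}$. The simulations of Weinstein et al.\ suggest two things: the posterior learns the distribution of the coefficients, and the posterior mean imitates an oracle who knows the coefficients up to their order. To our knowledge neither has been proved for logistic regression.

The closest result is that of \citet{hz}. For nonlinear regression with Gaussian covariates, they use the population covariance to reduce the data to an approximate Gaussian sequence, and estimate $G_0$ up to a scale factor. Their link function may be unknown. For designs with i.i.d.\ entries, \citet{kamilov} learn parametric priors by message passing, and \citet{barbier} compute the Bayes risk when the prior is known. All three works rely on the randomness of the design to deal with the nonlinearity.

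Our main result, Theorem~\ref{thm:main}, needs no randomness in the design. There are two evident ways in which a design can hide $G_0$. If its rows sum to zero, then $G_0$ cannot be told from its translates. If its columns come in pairs of opposite sign, then $G_0$ cannot be told from its reflection. We prove that, for dense designs in the proportional regime, approximate versions of these two symmetries are the only obstacles to exponentially fast concentration of the posterior. This holds even for designs under which any fixed number of responses are asymptotically independent fair coins.

The proof linearizes the link using the randomness of the coefficients, in place of the Gaussian covariates used by \citet{brillinger} and \citet{hz}. The linearization introduces an unknown factor in every row, and the main difficulty is to separate these factors from the scale of $G_0$. Theorems~\ref{thm:pred} and~\ref{thm:random} then establish the oracle property in logistic regression: for prediction under fixed designs, and for estimation of the coefficients under Gaussian designs.

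Section~\ref{sec:model} lists the assumptions and Section~\ref{sec:pt} describes the method. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:sketch} outlines the main argument. Complete proofs are in the appendices.

\section{Data-generating model and problem setup}
\label{sec:model}

The data follow \eqref{eq:iid} and \eqref{eq:glm}, where $G_0$ is an arbitrary distribution on a known interval $[a,b]$. It may have atoms. We write $\PP_G$ for the joint law of the coefficients and the data when the coefficients are i.i.d.\ from $G$, and $P_G$ for the law of $\bY$ alone. Distributions on $[a,b]$ are compared in the Wasserstein distance $W_2$, which metrizes weak convergence. Limits are taken as $n\to\infty$, with $m$ and $X$ depending on $n$.

\paragraph{The likelihood.} The family $f$ is known and fixed, and satisfies the following for some constant $C_f$.
\begin{itemize}
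\item[(L1)] There is a set $E$ of responses such that $\psi(\eta):=f(E\mid\eta)$ has $\psi'>0$ and bounded derivatives of orders one to four.
\item[(L2)] $\KL\{f(\cdot\mid\eta)\,\|\,f(\cdot\mid\eta')\}\le C_f(\eta-\eta')^2$ for all $\eta,\eta'\in\RR$.
\end{itemize}
These hold for logistic regression, probit regression, and the Gaussian linear model with fixed variance. For the converse part of the main theorem we also use a third property of logistic regression.
\begin{itemize}
\item[(L3)] $\KL\{f(\cdot\mid\eta)\,\|\,f(\cdot\mid\eta')\}\le C_f|\eta-\eta'|$ for all $\eta,\eta'\in\RR$.
\end{itemize}

\paragraph{The design.} The matrix $X$ is deterministic, with columns $X_1,\dots,X_n$. For some constant $K$,
\begin{equation}
\label{eq:D}
m\le Kn,\qquad \|X\|_{\op}\le K,\qquad \delta_n:=\max_{i,j}|X_{ij}|\to0. \tag{D}
\end{equation}
The first two requirements keep the information per coefficient bounded. Some form of the third is needed for binary data: when $X=I_n$, the law of $\bY$ depends on $G_0$ only through $\int\psi\,dG_0$. We assume nothing about the rank of $X$, and $m$ may be smaller than $n$.

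\paragraph{Exchangeable coefficients.} Some results hold in a wider \emph{exchangeable model}. Here \eqref{eq:iid} is replaced by the assumption that $\bfbeta_0\in[a,b]^n$ is exchangeable and its empirical distribution converges to $G_0$ in probability. This covers both \eqref{eq:iid} and a fixed list of coefficients in random order. We then write $\PP_0$ and $\EE_0$ for the true law and expectation, and $P_0$ for the law of $\bY$.

\section{A hierarchical Bayes approach}
\label{sec:pt}

Bisect $[a,b]$ repeatedly, so that level $\ell$ consists of $2^\ell$ cells of equal length. The P\'olya tree prior $\Pi_L$ of depth $L$ gives mass one to $[a,b]$. Each cell at a level $\ell<L$ passes an independent $\mathrm{Beta}(1,1)$ fraction of its mass to its left half, and the rest to its right half. Within each cell of level $L$ the mass is spread uniformly. The \emph{working model} of \citet{wwyb} is
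\[
G\sim\Pi_L,\qquad \beta_1,\dots,\beta_n\mid G\overset{iid}{\sim}G,\qquad Y_i\mid\bfbeta\overset{ind}{\sim}f(\cdot\mid x_i^\top\bfbeta).
\]
Let $\QQ$ be the joint law of $(G,\bfbeta,\bY)$ in this model and $Q$ the law of $\bY$. The posterior is denoted by $\Pi_L(\cdot\mid\bY)$, and the posterior mean of the coefficients by $\widehat\bfbeta=\EE_\QQ[\bfbeta\mid\bY]$. Both are always evaluated at data from the true law.

\section{Main results}
\label{sec:main}

\subsection{Review: posterior contraction under the linear model}

Suppose that $G_0$ has a H\"older density bounded away from zero, and that the data follow the linear model with noise variance $\sigma^2$. \citet{sw} prove sup-norm contraction for a suitable depth when $\lambda_{\min}(X^\top X)/(\sigma^2n^{3/2})\to\infty$. They show that a posterior draw of $\bfbeta$ has nearly the same cell counts as $\bfbeta_0$, and then apply the density estimation theory of \citet{castillo}. Under \eqref{eq:D} the uncertainty in the individual coefficients does not vanish, so a different argument is needed.

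\subsection{Posterior consistency from generalized linear observations}

Let $\one$ be the vector of ones, and let $\pi$ range over permutations of $\{1,\dots,n\}$. The following conditions say that the design is sensitive to translation and to reflection:
\begin{align}
&\liminf_{n\to\infty}\ \frac1n\|X\one\|_1>0, \tag{T}\label{eq:T}\\
&\liminf_{n\to\infty}\ \min_{\pi}\frac1n\sum_{j=1}^n\|X_j+X_{\pi(j)}\|_2^2>0. \tag{R}\label{eq:R}
\end{align}
For instance, \eqref{eq:R} holds if the columns have unit norm and their inner products are bounded away from $-1$.

\begin{theorem}[Posterior consistency]
\label{thm:main}
Assume \textup{(L1)}, \textup{(L2)} and \eqref{eq:D}, and let $L\to\infty$ at any rate. Consider the following statements.
\begin{itemize}
\item[\textup{(i)}] Conditions \eqref{eq:T} and \eqref{eq:R} hold.
\item[\textup{(ii)}] For every $G_0$ on $[a,b]$ and every $\varepsilon>0$, there is $c>0$ such that
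\begin{equation}
\label{eq:main}
\PP_{G_0}\Big\{\Pi_L\big(W_2(G,G_0)>\varepsilon\mid\bY\big)\le e^{-cn}\Big\}\longrightarrow1.
\end{equation}
\item[\textup{(iii)}] For every two distinct $G_0,G_1$ on $[a,b]$, there are tests of $P_{G_0}$ against $P_{G_1}$ whose two error probabilities are exponentially small in $n$.
\end{itemize}
Then \textup{(i)} implies \textup{(ii)} and \textup{(iii)}, and also implies \eqref{eq:main} with $\PP_0$ in place of $\PP_{G_0}$ in the exchangeable model. Under \textup{(L3)}, and in particular for logistic regression, the three statements are equivalent.
\end{theorem}

The core of the proof is an identifiability theorem. Define
\[
\bar d_n(G,G'):=\min\ \frac1n\,\EE\sum_{i=1}^m\big|1\{Y_i\in E\}-1\{Y_i'\in E\}\big|,
\]
where the minimum is over couplings of $\bY\sim P_G$ and $\bY'\sim P_{G'}$. Up to normalization, this is Ornstein's distance between the dichotomized responses.

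\begin{theorem}[Identifiability]
\label{thm:ident}
Assume \textup{(L1)}, \eqref{eq:D} and $\liminf\|X\|_F^2/n>0$. Let $G,G'$ be distributions on $[a,b]$ with $\liminf\bar d_n(G,G')=0$. Then:
\begin{itemize}
\item[\textup{(a)}] $G$ and $G'$ have the same cumulants of every even order, and so the same variance;
\item[\textup{(b)}] under \eqref{eq:T}, they have the same mean;
\item[\textup{(c)}] under \eqref{eq:R}, they are translates of each other.
\end{itemize}
\end{theorem}

The assumption on the Frobenius norm follows from \eqref{eq:R} by taking $\pi$ to be the identity.

\begin{remark}[Orthogonal designs]
Let $X$ be a normalized Hadamard matrix whose columns have been given random signs. Then \eqref{eq:D} and \eqref{eq:R} hold, and \eqref{eq:T} holds for typical signs. If $G_0$ has mean zero, any fixed number of logistic or probit responses are asymptotically independent fair coins. Nevertheless the posterior recovers $G_0$, including its scale. The compact support matters here. In the probit model $\bY$ is the sign pattern of $X(\bfbeta_0+\boldsymbol\epsilon)$ with $\boldsymbol\epsilon\sim\calN(0,I_n)$, so all centered Gaussian distributions $G_0$ would give the same law for the data.
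\end{remark}

\begin{remark}[Scope]
If $G_0$ has a continuous density on $[a,b]$, then \eqref{eq:main} gives convergence of the cell masses at each fixed level. By a diagonal argument, the histogram of a posterior draw at a slowly growing level is then consistent in sup-norm. We do not obtain a rate in either metric. Also, the converse in Theorem~\ref{thm:main} concerns exponential concentration. Slower concentration is not excluded when the quantities in \eqref{eq:T} or \eqref{eq:R} tend to zero without being zero.
\end{remark}

\paragraph{Prediction.} Let $\bY_{-i}$ denote the data without $Y_i$, and put
\[
\widehat p_i:=\QQ(Y_i=1\mid\bY_{-i}),\qquad p_i^\star:=\PP_0(Y_i=1\mid\bY_{-i}).
\]
The first is the P\'olya tree prediction of a held-out response. The second is the best prediction for someone who knows the law of $\bfbeta_0$.

\begin{theorem}[Oracle prediction]
\label{thm:pred}
In logistic regression, suppose $2^L\ge n^{1/3}$. Then
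\[
\frac1n\sum_{i=1}^m\EE_0(\widehat p_i-p_i^\star)^2\longrightarrow0,
\]
uniformly over designs with $m\le Kn$ and $\|X\|_\op\le K$, and over exchangeable laws of $\bfbeta_0$ on $[a,b]^n$.
\end{theorem}

\subsection{Random designs}

Now let $X$ be random and independent of $\bfbeta_0$. The posterior treats $X$ as fixed, while probabilities and expectations include it. Call an estimator $\delta$ \emph{equivariant} if $\delta(XP,\bY)=P^\top\delta(X,\bY)$ for every permutation matrix $P$.

\begin{theorem}[Oracle risk under Gaussian designs]
\label{thm:random}
Consider logistic regression in the exchangeable model. Suppose the rows of $X$ are i.i.d.\ $\calN(0,\Sigma_n/n)$, where the eigenvalues of $\Sigma_n$ are bounded away from zero and infinity, and $m/n$ converges to a limit in $(0,\infty)$. If $L\to\infty$, then \eqref{eq:main} holds under $\PP_0$. If $2^L\ge n^{1/3}$, then the oracle Bayes rule $\bfbeta^\star:=\EE_0[\bfbeta_0\mid X,\bY]$ satisfies
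\begin{equation}
\label{eq:oracle}
\frac1n\EE_0\|\widehat\bfbeta-\bfbeta_0\|_2^2-\frac1n\EE_0\|\bfbeta^\star-\bfbeta_0\|_2^2=\frac1n\EE_0\|\widehat\bfbeta-\bfbeta^\star\|_2^2\longrightarrow0.
\end{equation}
If also $\Sigma_n=I_n$, then, with expectations taken at a fixed coefficient vector,
\begin{equation}
\label{eq:equiv}
\sup_{\bfbeta_0\in[a,b]^n}\ \frac1n\Big\{\EE_{\bfbeta_0}\|\widehat\bfbeta-\bfbeta_0\|_2^2-\inf_{\delta\ \mathrm{equivariant}}\EE_{\bfbeta_0}\|\delta-\bfbeta_0\|_2^2\Big\}\longrightarrow0.
\end{equation}
\end{theorem}

The infimum in \eqref{eq:equiv} is the risk of the permutation oracle of \citet{wwyb}. The competitors include ridge, the lasso and every other symmetric penalty, even when tuned with knowledge of $\bfbeta_0$. The procedure does not use $\Sigma_n$. No value of the limit of $m/n$ is excluded, so the result also covers the region where the maximum likelihood estimate does not exist.

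\section{Proof sketch of Theorem~\ref{thm:main}}
\label{sec:sketch}

\noindent\textbf{Step 1. Reduction to identifiability.} Every Hamming-Lipschitz function of the dichotomized responses concentrates exponentially under every $P_G$. Hence two distributions that are separated in $\bar d_n$ can be tested with exponentially small errors. The P\'olya tree also satisfies $\KL(P_0\|Q)=o(n)$. As in the theory of \citet{schwartz} and \citet{barron}, these facts give \eqref{eq:main}. It remains to prove Theorem~\ref{thm:ident}.

\medskip\noindent\textbf{Step 2. Linearization.} Let $w\in\RR^m$ have bounded norm and small entries, and let $D$ be diagonal with entries $D_i=\EE\psi'(x_i^\top\bfbeta)$. After centering, $\langle w,\bY\rangle$ behaves like $\sum_lc_l\beta_l$ plus an independent Gaussian, where the $c_l$ are the non-vanishing entries of $X^\top Dw$. A convergent series of bounded variables has no Gaussian component. So the law of $\langle w,\bY\rangle$ determines the variance of the series by itself.

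\medskip\noindent\textbf{Step 3. The scale.} The matrix $D$ depends on $G$. Suppose $G$ and $G'$ are not separated, and have variances $v<v'$. Their response means agree in most rows, and a single-crossing argument shows that $\Theta=\sqrt vD/(\sqrt{v'}D')$ is a strict contraction on those rows. By Step 2, the non-vanishing parts of $X^\top w$ and $X^\top\Theta w$ have the same norm. Starting from $w=X_j$ and iterating, this norm stays positive while $\Theta^qw\to0$. This is a contradiction.

\medskip\noindent\textbf{Step 4. The shape.} Once $v=v'$ we have $D\approx D'$, and the choice $w=D^{-1}X_j$ removes the link. Then the $k$th cumulants of $G$ and $G'$ can differ only if the $k$th power sums of the rows of $X^\top X$ are negligible. Two compactly supported laws that are not translates differ in infinitely many cumulants. We show that this much cancellation forces the columns to pair up, which \eqref{eq:R} forbids.

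\appendix

\section{Proof of Theorem~\ref{thm:ident}}
\label{app:ident}

In all the appendices, $C$ and $c$ denote positive constants that do not depend on $n$. We write $B=b-a$, $\eta=X\bfbeta$, $s=X\one$ and $H=X^\top X$. The entrywise product is $\circ$, and $Z$ is an independent standard normal variable. By \eqref{eq:D}, all rows and columns of $X$ have norm at most $K$.

In this appendix only the indicators $1\{Y_i\in E\}$ matter, and we call them $Y_i$. For a distribution $G$, let $\mu$, $v$ and $\kappa_k$ be its mean, variance and $k$th cumulant, and put
\[
D=\diag(D_1,\dots,D_m),\qquad D_i=\EE_G\psi'(\eta_i).
\]
The corresponding quantities for $G'$ are $\mu'$, $v'$, $\kappa_k'$ and $D'$.

\subsection*{A.1. A moment bound}

\begin{lemma}
\label{lem:moment}
Let $\varphi$ have bounded first and second derivatives. For all $u,\eta\in\RR^m$ and $t\in[-B,B]^n$,
\begin{equation}
\label{eq:basic}
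\sum_{k=1}^n\Big(\sum_{i=1}^mu_i\{\varphi(\eta_i+t_kX_{ik})-\varphi(\eta_i)\}\Big)^2\le C\|u\|_2^2.
\end{equation}
Under $\PP_G$, the variable $\xi=\sum_iu_i\{\varphi(\eta_i)-\EE\varphi(\eta_i)\}$ satisfies $\EE\xi^2\le C\|u\|_2^2$ and $\EE\xi^4\le C\|u\|_2^4$.
\end{lemma}

\begin{proof}
By Taylor's theorem, the $k$th inner sum is at most $B|\{X^\top(u\circ\varphi'(\eta))\}_k|+C\sum_i|u_i|X_{ik}^2$ in absolute value. The matrix $X\circ X$ has row and column sums at most $K^2$, hence operator norm at most $K^2$. This gives \eqref{eq:basic}.

Let $\xi_k$ be $\xi$ with $\beta_k$ resampled. The Efron--Stein inequality and \eqref{eq:basic} give $\EE\xi^2\le\sum_k\EE(\xi-\xi_k)_+^2\le C\|u\|_2^2$. Since $(\xi^2-\xi_k^2)_+\le2|\xi||\xi-\xi_k|$, they also give $\Var(\xi^2)\le C\|u\|_2^2\,\EE\xi^2$.
\end{proof}

\subsection*{A.2. The limit law of a linear statistic}

Consider a sequence of vectors $c\in\RR^n$ with bounded Euclidean norms. Order the entries of each by decreasing modulus and append zeros. If the result converges entrywise, we call its limit $c^*\in\ell_2$ the \emph{profile} of the sequence. A profile always exists along a subsequence. The $l$th ordered entry is $O(l^{-1/2})$, so
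\begin{equation}
\label{eq:profile}
\sum_lc_l^k\to\sum_l(c_l^*)^k\quad(k\ge3),\qquad \lim\|c\|_\infty\le\|c^*\|_2\le\liminf\|c\|_2 .
\end{equation}

We use the following form of \citet[Theorem~2.2]{chat08}. Let $\bfbeta'$ be an independent copy of $\bfbeta$. For $A\subset\{1,\dots,n\}$, let $\bfbeta^A$ agree with $\bfbeta'$ on $A$ and with $\bfbeta$ elsewhere. For a function $h$ with $\varsigma^2=\Var h(\bfbeta)>0$, set
\[
\Delta_l=h(\bfbeta)-h(\bfbeta^{\{l\}}),\qquad \Delta_l^A=h(\bfbeta^{A\setminus\{l\}})-h(\bfbeta^{A\cup\{l\}}),\qquad T_A=\sum_{l=1}^n\Delta_l\Delta_l^A .
\]
Then the $W_1$ distance between $(h-\EE h)/\varsigma$ and $Z$ is at most
\begin{equation}
\label{eq:chat}
\varsigma^{-2}\max_A(\Var T_A)^{1/2}+\varsigma^{-3}\sum_l\EE|\Delta_l|^3 .
\end{equation}
Indeed, Chatterjee's statistic $T$ is the average of $T_A/2$ over a random set $A$ that contains each index independently with probability $t$, where $t$ is uniform on $[0,1]$. The idea that a small Hessian forces normality, which guides Step 3 below, is from \citet{chat09}.

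\begin{lemma}[Linearization]
\label{lem:linear}
Let $w\in\RR^m$ satisfy $\|w\|_2=O(1)$ and $\|w\|_\infty\to0$, and suppose that $c=X^\top Dw$ has profile $c^*$. Under $\PP_G$, along a subsequence and for some $\tau\ge0$,
\[
\langle w,\bY-\EE\bY\rangle\ \overset{d}{\longrightarrow}\ \sum_{l\ge1}c_l^*(\beta_l-\mu)+\tau Z .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. The response noise.} Let $F(\bfbeta)=\sum_iw_i\psi(\eta_i)$. Given $\bfbeta$, the difference $\langle w,\bY\rangle-F$ is a sum of independent centered terms bounded by $\|w\|_\infty$. Its conditional variance is $\nu=\sum_iw_i^2\psi(\eta_i)\{1-\psi(\eta_i)\}$. Its conditional characteristic function at $t$ is therefore $e^{-t^2\nu/2}+o(1)$, uniformly in $\bfbeta$. Lemma~\ref{lem:moment} gives $\Var\nu\le C\sum_iw_i^4\to0$. Along a subsequence on which $\EE\nu$ converges, this difference contributes an independent Gaussian. It remains to treat $F-\EE F$.

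\medskip\noindent\textbf{Step 2. The influential coefficients.} Put $\sigma_l=\|w\circ X_l\|_2$. Then $\sum_l\sigma_l^2\le C$ and $\max_l\sigma_l\le K\|w\|_\infty$. We have $\EE\nabla F=c$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:moment} give
\begin{equation}
\label{eq:derivs}
\begin{gathered}
\|\nabla F\|_2\le C,\qquad |\partial_l^2F|\le C\sigma_l,\qquad |\partial_l^3F|\le C\delta_n\sigma_l,\\
\EE(\partial_lF-c_l)^4\le C\sigma_l^4,\qquad \Var(\partial_l^2F)\le C\delta_n^2\sigma_l^2,
\end{gathered}
\end{equation}
where the first line holds at every point.

Let $J$ index the $q_n$ entries of $c$ with largest modulus. Take $q_n\to\infty$ so slowly that $q_n\|w\|_\infty^2\to0$ and these ordered entries converge to $c^*$ in $\ell_2$. Then $\sum_{l\in J}c_l(\beta_l-\mu)$ converges in law to the series in the statement.

Set $h=F-\sum_{l\in J}c_l\beta_l$, and define $\Delta_l$ and $\Delta_l^A$ from $h$. By \eqref{eq:derivs},
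\begin{equation}
\label{eq:h}
\|\nabla h\|_2\le C,\qquad |\Delta_l|\le C(|\partial_lh|+\sigma_l),\qquad \sum_l\EE(\partial_lh)^4\le C\sum_l\sigma_l^4+C\sum_{l\notin J}c_l^4\to0 .
\end{equation}
For $l\in J$ we have $\EE\Delta_l^2\le C\sigma_l^2$. By Efron--Stein, $\Var h\le C$ and $\EE\Var(h\mid\bfbeta_{J^c})\le Cq_n\|w\|_\infty^2\to0$. So, up to an error that vanishes in $L^2$, $h$ is independent of $\bfbeta_J$. It suffices to show that $h-\EE h$ has a Gaussian limit along a subsequence.

\medskip\noindent\textbf{Step 3. The remainder is Gaussian.} We may assume that $\Var h$ converges, and that its limit is positive, since otherwise there is nothing to prove. By \eqref{eq:h},
\[
\sum_l\EE|\Delta_l|^3\le\Big(\sum_l\EE\Delta_l^2\Big)^{1/2}\Big(\sum_l\EE\Delta_l^4\Big)^{1/2}\to0 .
\]
In view of \eqref{eq:chat}, we need $\Var T_A\to0$ uniformly in $A$. Put $d=\bfbeta-\bfbeta'$ and
\[
U_l=d_l\,\partial_lh(\bfbeta)-\tfrac12d_l^2\,\EE\partial_l^2F,\qquad V_l=d_l\,\partial_lh(\bfbeta^A)\pm\tfrac12d_l^2\,\EE\partial_l^2F,
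\]
with the plus sign when $l\in A$. Taylor's theorem and \eqref{eq:derivs} give $\EE\|\Delta-U\|_2^2+\EE\|\Delta^A-V\|_2^2\le C\delta_n^2$. All four vectors have norm at most $C$, so $\EE(T_A-\langle U,V\rangle)^2\le C\delta_n^2$.

We apply Efron--Stein to $\langle U,V\rangle$, as a function of the independent pairs $(\beta_k,\beta_k')$. A tilde marks the result of resampling pair $k$. Let $\gamma_k=\sigma_k+|\partial_kh(\bfbeta)|+|\partial_kh(\bfbeta^A)|$. For some $|t_k|\le B$,
\begin{equation}
\label{eq:graddiff}
\nabla h(\widetilde\bfbeta)-\nabla h(\bfbeta)=X^\top\big[w\circ\{\psi'(\eta+t_kX_k)-\psi'(\eta)\}\big],
\end{equation}
and this vector has norm at most $C\sigma_k$. The vector $\widetilde U-U$ is the entrywise product of $d$ with \eqref{eq:graddiff}, plus a term of size $O(\gamma_k)$ in coordinate $k$ only. The same holds for $V$, with $\bfbeta^A$ in place of $\bfbeta$. Since $|U_k|+|V_k|\le C\gamma_k$,
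\[
\langle\widetilde U,\widetilde V\rangle-\langle U,V\rangle=\big\langle\nabla h(\widetilde\bfbeta)-\nabla h(\bfbeta),\,d\circ V\big\rangle+\big\langle\nabla h(\widetilde\bfbeta^A)-\nabla h(\bfbeta^A),\,d\circ U\big\rangle+O(\gamma_k^2).
\]
By \eqref{eq:graddiff}, the first term is the $k$th inner sum in \eqref{eq:basic}, with $\varphi=\psi'$ and $u=w\circ X(d\circ V)$. This $u$ does not depend on $k$, and $\|u\|_2\le C\|w\|_\infty$. The second term has the same form. Hence
\[
\Var\langle U,V\rangle\le C\|w\|_\infty^2+C\sum_k\EE\gamma_k^4 .
\]
Since $\bfbeta^A$ has the law of $\bfbeta$, \eqref{eq:h} shows that this tends to zero uniformly in $A$.
\end{proof}

\subsection*{A.3. Removing the Gaussian component}

\begin{lemma}
\label{lem:match}
Let $w$ be as in Lemma~\ref{lem:linear}, and suppose $\EE\langle w,\bY-\bY'\rangle^2\to0$ under couplings of $\bY\sim P_G$ and $\bY'\sim P_{G'}$. If $X^\top Dw$ and $X^\top D'w$ have profiles $c^*$ and $c^{**}$, then
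\[
\kappa_k\sum_l(c_l^*)^k=\kappa_k'\sum_l(c_l^{**})^k\qquad\text{for every }k\ge2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:linear} to $G$ and then to $G'$. The two limits have the same law. Let $\Lambda_G(z)=\log\EE_Ge^{z(\beta_1-\mu)}$. For all real $z$,
\[
\sum_l\Lambda_G(zc_l^*)+\tfrac12\tau^2z^2=\sum_l\Lambda_{G'}(zc_l^{**})+\tfrac12\tau'^2z^2 .
\]
Compact support gives $0\le\Lambda_G(z)\le\min\{B^2z^2,B|z|\}$, and likewise for $G'$. By dominated convergence both sums are $o(z^2)$ as $z\to\infty$. Thus $\tau=\tau'$, and the two series have the same law. Now compare their cumulants.
\end{proof}

\subsection*{A.4. Odd power sums and pairing of columns}

\begin{lemma}
\label{lem:pair}
Suppose $\|X\|_\op\le K$ and $\sum_{j,l}H_{jl}^k=o(n)$ for every odd $k\ge3$. Then $\min_\pi\sum_j\|X_j+X_{\pi(j)}\|_2^2=o(n)$.
\end{lemma}

\begin{proof}
The tensor $\sum_lX_l^{\otimes k}$ has squared norm $\sum_{j,l}H_{jl}^k$. Its image under $(X^\top)^{\otimes k}$ is the array
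\[
M_k(j_1,\dots,j_k)=\sum_lH_{j_1l}\cdots H_{j_kl}.
\]
So $\|M_k\|_F^2=o(n)$ for odd $k\ge3$. By Birkhoff's theorem and Kantorovich duality,
\[
\min_\pi\sum_j\|X_j+X_{\pi(j)}\|_2=2\sup_\varphi\sum_l\varphi(X_l),
\]
where $\varphi:\RR^m\to\RR$ ranges over odd $1$-Lipschitz functions. The columns are bounded, so it is enough to show that the supremum is $o(n)$.

Fix $\varepsilon,\rho\in(0,1)$. Let $\omega(x)=\sum_j\langle x,X_j\rangle^4$ and $\varphi_\varepsilon=\varphi/(\omega+\varepsilon)$. On the ball of radius $K$, the function $\varphi_\varepsilon$ is odd, bounded and Lipschitz, with constants $C_\varepsilon$. Since $\omega(X_l)\ge\|X_l\|_2^8$,
\begin{equation}
\label{eq:pair1}
\Big|\sum_l\varphi(X_l)-\sum_{j,l}H_{jl}^4\varphi_\varepsilon(X_l)\Big|\le\sum_l\frac{\varepsilon\|X_l\|_2}{\|X_l\|_2^8+\varepsilon}\le\varepsilon^{1/8}n .
\end{equation}

The set $N_j=\{l:|H_{jl}|>\rho\}$ has at most $K^4/\rho^2$ elements. Put $\Phi_j(x)=(\langle x,X_l\rangle)_{l\in N_j}$. For $x,y\in\{\pm X_l:l\in N_j\}$,
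\[
\|x-y\|_2^2=\langle x-y,x\rangle-\langle x-y,y\rangle\le2\|\Phi_j(x)-\Phi_j(y)\|_\infty .
\]
On this finite symmetric set, $\varphi_\varepsilon$ is therefore a bounded, $\frac12$-H\"older function of $\Phi_j$, with constants $C_\varepsilon$. Extend that function to $[-K^2,K^2]^{N_j}$ with the same constants, and take the odd part of the extension. By the theorems of Arzel\`a--Ascoli and Weierstrass, the result is uniformly within $\rho$ of an odd polynomial $R_j$ from a finite family that depends only on $\varepsilon$, $\rho$ and $K$. (Take $R_j=0$ if $N_j$ is empty.) Treating $l\in N_j$ and $l\notin N_j$ separately,
\begin{equation}
\label{eq:pair2}
\sum_{j,l}H_{jl}^4\,\big|\varphi_\varepsilon(X_l)-R_j(\Phi_j(X_l))\big|\le\rho\sum_{j,l}H_{jl}^4+C_\varepsilon\rho^2\sum_{j,l}H_{jl}^2\le C_\varepsilon\rho n .
\end{equation}

Finally, $\sum_lH_{jl}^4R_j(\Phi_j(X_l))$ is a linear combination of entries $M_k(j,j,j,j,\dots)$ with $k\ge5$ odd. The orders $k$, the coefficients and the number of terms are bounded in terms of $\varepsilon$, $\rho$ and $K$. Different $j$ use different entries. By Cauchy--Schwarz, the sum over $j$ is at most $C_{\varepsilon,\rho}\sqrt n\max_k\|M_k\|_F=o(n)$, the maximum being over these finitely many orders. Combine this with \eqref{eq:pair1} and \eqref{eq:pair2}. Let $n\to\infty$, then $\rho\to0$, then $\varepsilon\to0$.
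\end{proof}

\subsection*{A.5. Proof of Theorem~\ref{thm:ident}}

All hypotheses are inherited by subsequences, so we pass to subsequences freely. We may then assume that there are couplings with $\EE\|\bY-\bY'\|_2^2=o(n)$. For diagonal matrices $\Gamma$ with uniformly bounded entries,
\begin{equation}
\label{eq:select}
\sum_j\EE\langle\Gamma X_j,\bY-\bY'\rangle^2\le C\,\EE\|\bY-\bY'\|_2^2=o(n),\qquad \|\Gamma X_j\|_2\le C,\qquad\|\Gamma X_j\|_\infty\le C\delta_n .
\end{equation}
Hence, given finitely many such $\Gamma$ and any set of at least $cn$ indices, we can choose $j=j_n$ in that set so that Lemma~\ref{lem:match} applies to every $w=\Gamma X_j$ along a subsequence.

\medskip\noindent\textbf{Step 1. Good rows.} Since $\sum_i|\EE Y_i-\EE Y_i'|=o(n)$, there are $\varepsilon_n\to0$ such that $|\EE Y_i-\EE Y_i'|\le\varepsilon_n$ for all but $o(n)$ rows. Call those rows \emph{matched}. Consider any sequence of matched rows with $s_i\to s_*\in\RR$ and $\|x_i\|_2\to r$. Since $\delta_n\to0$, Lindeberg's theorem shows that $\eta_i$ converges in law to $\mu s_*+\sqrt v\,rZ$ under $\PP_G$. Therefore
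\begin{equation}
\label{eq:rows}
\EE\psi(\mu s_*+\sqrt v\,rZ)=\EE\psi(\mu's_*+\sqrt{v'}\,rZ),\qquad D_i\to\EE\psi'(\mu s_*+\sqrt v\,rZ),
\end{equation}
and similarly for $D_i'$.

For $M>1$, call a matched row \emph{good} if $|s_i|\le M$ and $\|x_i\|_2\ge1/M$. Let $\Gamma_M$ be the diagonal projection onto the good rows. By \eqref{eq:rows} and compactness, $D_i$ and $D_i'$ are bounded away from zero on the good rows. Since $\|s\|_2^2\le K^2n$ and $m\le Kn$,
\begin{equation}
\label{eq:good}
\|X-\Gamma_MX\|_F^2\le Cn/M^2+o(n).
\end{equation}

\medskip\noindent\textbf{Step 2. The variances agree.} Suppose $v<v'$. In \eqref{eq:rows} with $r>0$, consider
\[
g(z)=\psi(\mu's_*+\sqrt{v'}\,rz)-\psi(\mu s_*+\sqrt v\,rz).
\]
This function has the sign of $z-z_0$ for some $z_0$, and $\EE g(Z)=0$. Gaussian integration by parts gives
\[
0<\EE(Z-z_0)g(Z)=\EE g'(Z)=r\lim\big(\sqrt{v'}D_i'-\sqrt vD_i\big).
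\]
By compactness, for each $M$ there is $\theta<1$ such that, for large $n$, the diagonal matrix $\Theta=\sqrt vD(\sqrt{v'}D')^{-1}\Gamma_M$ has all its entries in $[0,\theta]$.

By \eqref{eq:good} and the assumption on $\|X\|_F$, we can fix $M$ and $c_0>0$ so that at least $c_0n$ indices $j$ have $\|\Gamma_MX_j\|_2^2\ge c_0$. Fix $q_0$ with $K^2\theta^{q_0}<c_0$. Using \eqref{eq:select}, choose such an index $j$ for which Lemma~\ref{lem:match} applies to
\[
w_q=(\sqrt{v'}D')^{-1}\Theta^q\Gamma_MX_j,\qquad 0\le q<q_0 .
\]
Put $\zeta_q=X^\top\Theta^q\Gamma_MX_j$. Then
\[
\sqrt{v'}\,X^\top D'w_q=\zeta_q,\qquad \sqrt v\,X^\top Dw_q=\zeta_{q+1}.
\]
The case $k=2$ of Lemma~\ref{lem:match} says that the profiles of $\zeta_q$ and $\zeta_{q+1}$ have equal norms. The $j$th entry of $\zeta_0$ is $\|\Gamma_MX_j\|_2^2$. So \eqref{eq:profile} gives
\[
c_0\le\|\zeta_0^*\|_2=\|\zeta_{q_0}^*\|_2\le K^2\theta^{q_0}<c_0,
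\]
a contradiction. By symmetry, $v=v'$.

\medskip\noindent\textbf{Step 3. The means.} As $\psi$ is strictly increasing, \eqref{eq:rows} now forces $\mu s_*=\mu's_*$. In particular, $D_i-D_i'\to0$ uniformly on the good rows, for each $M$.

Assume \eqref{eq:T}. The rows with $|s_i|\notin[1/M,M]$ contribute at most $Cn/M$ to $\|s\|_1$. So for large $M$, at least $cn$ rows have $|s_i|\in[1/M,M]$, and one of them is matched. We can thus take $s_*\neq0$, which gives $\mu=\mu'$ and proves (b).

\medskip\noindent\textbf{Step 4. Higher cumulants.} Let $\mathcal K=\{k\ge3:\kappa_k\ne\kappa_k'\}$. We claim that
\begin{equation}
\label{eq:powers}
\frac1n\sum_j\Big|\sum_lH_{jl}^k\Big|\to0
\end{equation}
for every $k\in\mathcal K$.

First replace $H$ by $H^M=X^\top\Gamma_MX$. The inner sums are bounded. If the claim failed, then along a subsequence at least $cn$ indices $j$ would have $|\sum_l(H^M_{jl})^k|\ge c$. Choose one for which Lemma~\ref{lem:match} applies to $w=D^{-1}\Gamma_MX_j$. Here $X^\top Dw$ is the $j$th column of $H^M$, and $\|X^\top D'w-X^\top Dw\|_2\to0$ by Step 3. By \eqref{eq:profile}, the two profiles have the same nonzero $k$th power sum. The lemma gives $\kappa_k=\kappa_k'$, a contradiction.

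Now the map $c\mapsto\sum_lc_l^k$ is Lipschitz on bounded subsets of $\ell_2$, and $\|H-H^M\|_F\le K\|X-\Gamma_MX\|_F$. Letting $M\to\infty$ in \eqref{eq:good} proves \eqref{eq:powers}.

For even $k$, the left side of \eqref{eq:powers} is at least $n^{-1}\sum_j\|X_j\|_2^{2k}\ge(\|X\|_F^2/n)^k$. So $\mathcal K$ contains no even integer. With Step 2, this proves (a).

\medskip\noindent\textbf{Step 5. Conclusion.} Suppose $\mathcal K$ is infinite. We show that \eqref{eq:powers} then holds for every odd $k_0\ge3$. If not, a diagonal argument gives indices $j_n$, along a subsequence, with $|\sum_lH_{j_nl}^{k_0}|\ge c$ and $\sum_lH_{j_nl}^k\to0$ for all $k\in\mathcal K$. By \eqref{eq:profile}, a profile $c^*$ of these rows of $H$ satisfies
\[
\sum_l(c_l^*)^{k_0}\ne0,\qquad \sum_l(c_l^*)^k=0\quad(k\in\mathcal K).
\]
By the first relation, there is a largest $x>0$ such that $x$ and $-x$ occur in $c^*$ with different multiplicities. As $k\to\infty$ through odd integers, $x^{-k}\sum_l(c_l^*)^k$ tends to the difference of these multiplicities. This contradicts the second relation. So \eqref{eq:powers} holds for all odd $k\ge3$, and by Lemma~\ref{lem:pair} condition \eqref{eq:R} fails.

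Under \eqref{eq:R}, therefore, $\mathcal K$ is finite. The function $\Lambda_G-\Lambda_{G'}$ is real analytic on $\RR$, so it equals the polynomial $\sum_{k\in\mathcal K}(\kappa_k-\kappa_k')z^k/k!$. It grows at most linearly, so it is zero. The centered versions of $G$ and $G'$ coincide, which proves (c). \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use the standard inequality
\begin{equation}
\label{eq:entropy}
P(A)\le\frac{\KL(P\|P')+\log2}{\log\{1/P'(A)\}},
\end{equation}
valid for any two laws $P,P'$ and any event $A$.

\subsection*{B.1. Comparing the true and working models}

The next lemma uses the same Beta integral as the change of measure in \citet[Appendix~C]{sw}.

\begin{lemma}
\label{lem:KL}
Assume \textup{(L2)} and $\|X\|_\op\le K$. For every exchangeable law of $\bfbeta_0$ on $[a,b]^n$ and every $\ell\le L$,
\[
\KL(P_0\|Q)\le2^\ell\log(n+1)+C_fK^2B^2\,n\,4^{-\ell}.
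\]
Consequently, if $L\to\infty$ and $A_n$ are events in $(G,\bfbeta,\bY)$ with $\QQ(A_n)\le e^{-2cn}$, then $\QQ(A_n\mid\bY)\le e^{-cn}$ with $P_0$-probability tending to one.
\end{lemma}

\begin{proof}
By convexity of $\KL$, we may assume that $\bfbeta_0$ is a uniformly random permutation of a fixed vector. Under $\QQ$, given the counts at one level, a cell containing $N$ coefficients sends a uniformly distributed number in $\{0,\dots,N\}$ to its left half, independently across cells. So $\bfbeta$ has the same level-$\ell$ counts as $\bfbeta_0$ with probability at least $(n+1)^{-2^\ell}$. Let $Q_*$ be the law of $\bY$ given this event. Then $Q\ge(n+1)^{-2^\ell}Q_*$.

Given the event, $\bfbeta$ is still exchangeable, so its vector of cell labels has the same law as that of $\bfbeta_0$. We can thus couple them with $\|\bfbeta-\bfbeta_0\|_\infty\le B2^{-\ell}$. Joint convexity and (L2) give $\KL(P_0\|Q_*)\le C_fK^2B^2n4^{-\ell}$, and the bound follows.

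If $L\to\infty$, the bound gives $\KL(P_0\|Q)=o(n)$. By Markov's inequality, the event $\{\QQ(A_n\mid\bY)>e^{-cn}\}$ has $Q$-probability at most $e^{-cn}$. Apply \eqref{eq:entropy}.
\end{proof}

\subsection*{B.2. Concentration}

Call $\Psi(\bY)$ \emph{Hamming-Lipschitz} if it is a function of the indicators $1\{Y_i\in E\}$ that changes by at most one when one indicator changes. Given two coefficient vectors, the indicators can be coupled so that the expected number of disagreements is
\begin{equation}
\label{eq:hamming}
\sum_i|\psi(x_i^\top\bfbeta)-\psi(x_i^\top\bfbeta')|\le C\sqrt n\,\|\bfbeta-\bfbeta'\|_2 .
\end{equation}
In particular, $\bar d_n(G,G')\le CW_2(G,G')$.

\begin{lemma}
\label{lem:conc}
Let $\Psi$ be either a $C\sqrt n$-Lipschitz function of $\bfbeta\in[a,b]^n$ or a Hamming-Lipschitz function of $\bY$. For each $\varepsilon>0$ there is $c>0$ such that, for large $n$ and uniformly in $G$ and $\Psi$,
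\[
\PP_G\big(|\Psi-\EE_G\Psi|\ge\varepsilon n\big)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
Under a product measure on $n$ coordinates, the points at Hamming distance at least $\rho n$ from a set of probability at least $1/2$ have probability at most $2e^{-\rho^2n/2}$ \citep{mcd}. In the first case, changing $\rho n$ coordinates changes $\Psi$ by at most $CB\sqrt\rho\,n$. So $\Psi$ is within this distance of its median, except with probability $4e^{-\rho^2n/2}$. The range of $\Psi$ has length $O(n)$ and $\rho$ is arbitrary, so the mean and median differ by $o(n)$.

In the second case, apply the bounded differences inequality conditionally on $\bfbeta$. Then apply the first case to $\EE[\Psi\mid\bfbeta]$, which is $C\sqrt n$-Lipschitz by \eqref{eq:hamming}.
\end{proof}

\subsection*{B.3. Sufficiency}

Assume (i) and let $G_1\ne G_0$. By Theorem~\ref{thm:ident}, $\bar d_n(G_0,G_1)\ge3\rho$ for some $\rho>0$ and all large $n$. Kantorovich duality gives a Hamming-Lipschitz $\Psi$ with $\EE_{G_1}\Psi-\EE_{G_0}\Psi\ge3\rho n$. By \eqref{eq:hamming}, $\EE_G\Psi-\EE_{G_0}\Psi\ge2\rho n$ for all $G$ in a $W_2$-ball around $G_1$ whose radius does not depend on $n$. Reject when $\Psi-\EE_{G_0}\Psi\ge\rho n$. By Lemma~\ref{lem:conc}, both errors are exponentially small, uniformly over the ball. This proves (iii).

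This test also accepts with probability tending to one in the exchangeable model. To see this, sort $\bfbeta_0$ and an i.i.d.\ sample $\bfbeta$ from $G_0$, and apply the same uniformly random permutation to both. This preserves both laws. It gives $\EE\|\bfbeta_0-\bfbeta\|_2^2=o(n)$, because both empirical distributions converge to $G_0$. By \eqref{eq:hamming}, the two values of $\Psi$ differ by $o(n)$ in mean.

The set $\{G:W_2(G,G_0)\ge\varepsilon\}$ is compact, so finitely many of the balls cover it. Let $\mathcal A$ be the event that all the corresponding tests accept. Then $P_0(\mathcal A)\to1$ and, for some $c>0$ and large $n$,
\[
\QQ\big(W_2(G,G_0)>\varepsilon,\ \bY\in\mathcal A\big)\le\sup_{G:\,W_2(G,G_0)\ge\varepsilon}P_G(\mathcal A)\le e^{-2cn}.
\]
Lemma~\ref{lem:KL} now gives \eqref{eq:main}, under $\PP_0$ and in particular under $\PP_{G_0}$.

\subsection*{B.4. Necessity}

Assume (L3), and suppose (i) fails. We first find $G_0\ne G_1$ and coupled i.i.d.\ samples $\bfbeta,\bfbeta'$ from them such that $\EE\|X(\bfbeta-\bfbeta')\|_1=o(n)$ along a subsequence.

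If \eqref{eq:T} fails, let $G_1$ be a translate of $G_0$, with both supported in $[a,b]$, and let $\bfbeta'-\bfbeta$ be a multiple of $\one$. If \eqref{eq:R} fails, let $G_0$ be asymmetric with mean $\mu=(a+b)/2$, and let $G_1$ be its reflection about $\mu$. For a minimizing permutation $\pi$, set $\beta'_{\pi(j)}=2\mu-\beta_j$. Then
\[
X(\bfbeta-\bfbeta')=\sum_j(\beta_j-\mu)(X_j+X_{\pi(j)}).
\]
This has mean squared norm $o(n)$, and hence mean $\ell_1$ norm $o(n)$.

Let $\mathcal U_\rho=\{G:W_2(G,G_1)\le\rho\}$. Compose this coupling with an optimal coupling of $G_1$ and $G$ in each coordinate. By (L3) and joint convexity, along the subsequence,
\begin{equation}
\label{eq:close}
\sup_{G\in\mathcal U_\rho}\KL(P_{G_0}\|P_G)\le C\rho n+o(n).
\end{equation}
With $\rho=0$, \eqref{eq:entropy} shows that (iii) fails.

Suppose (ii) holds for this $G_0$ and $\varepsilon=W_2(G_0,G_1)/2$, with constant $c$. Take $0<\rho<\varepsilon$. The event $A=\{\Pi_L(\mathcal U_\rho\mid\bY)\le e^{-cn}\}$ has $P_{G_0}(A)\to1$. Let $Q_\rho$ be the law of $\bY$ under $\QQ$ given $G\in\mathcal U_\rho$. Then $Q_\rho(A)\le e^{-cn}/\Pi_L(\mathcal U_\rho)$. The cell masses at a fixed level $\ell$ have a law with full support on the simplex, the same for all $L\ge\ell$. So $\liminf\Pi_L(\mathcal U_\rho)>0$. By convexity, \eqref{eq:close} also bounds $\KL(P_{G_0}\|Q_\rho)$. Now \eqref{eq:entropy} gives $1\le C\rho/c$, which is false for small $\rho$. \qed

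\section{Proof of Theorem~\ref{thm:pred}}
\label{app:pred}

The proof bounds the rate at which $\KL(P_0\|Q)$ decreases when responses are flipped at random. For Gaussian noise, the link between such a derivative and excess risk is due to \citet{verdu}.

Let $p$ and $q$ be the mass functions of $P_0$ and $Q$ on $\{0,1\}^m$, and let $R=\log(p/q)$. Every $\bfbeta\in[a,b]^n$ satisfies $\|\eta\|_2^2\le Cn$. Hence $p,q\ge e^{-Cn}$ and $|R|\le Cn$. Lemma~\ref{lem:KL} with $\ell=\lceil\frac13\log_2n\rceil$ gives
\begin{equation}
\label{eq:R1}
\EE_0|R(\bY)|\le\KL(P_0\|Q)+2\le Cn^{1/3}\log n .
\end{equation}
Write $\by^i$ for $\by$ with coordinate $i$ flipped, and set $u_i=\exp\{R(\bY^i)-R(\bY)\}$. Then $|\log u_i|=|\logit\widehat p_i-\logit p_i^\star|$, so
\begin{equation}
\label{eq:u}
u_i-1-\log u_i\ge c\min\{1,\log^2u_i\}\ge c\,(\widehat p_i-p_i^\star)^2 .
\end{equation}

\medskip\noindent\textbf{Step 1. Two identities.} Fix $M>1$. In both models, with $\eta$ formed from that model's coefficient vector, define
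\[
\chi_i=1\{|\eta_i|\le M\},\qquad r_i=\frac{f(1-Y_i\mid\eta_i)}{f(Y_i\mid\eta_i)}=e^{(1-2Y_i)\eta_i},\qquad S=\sum_i\chi_i(r_i-1).
\]
Also let $\theta_i(\by)=\EE_\QQ[\chi_i\mid\by]$ and $\bar S(\by)=\EE_\QQ[S\mid\by]$. Multiplying the likelihood by $r_i$ flips the $i$th response. This gives
\[
\EE_0[R(\bY)\chi_ir_i]=\EE_0[R(\bY^i)\chi_i],\qquad \EE_\QQ[\chi_ir_i\mid\by]=\frac{q(\by^i)}{q(\by)}\,\theta_i(\by^i).
\]
Sum the second equation against $p(\by)$ and change variables from $\by$ to $\by^i$. The result is $\EE_0[u_i\theta_i]$, where $\theta_i=\theta_i(\bY)$. Therefore
\begin{equation}
\label{eq:identity}
\sum_i\EE_0\big[\theta_i(u_i-1)-\chi_i\log u_i\big]=\EE_0\bar S(\bY)-\EE_0[R(\bY)S].
\end{equation}

\medskip\noindent\textbf{Step 2. The right side.} Given the coefficients, the terms of $S$ are independent, centered and bounded by $e^M$. By Hoeffding's inequality, $|S|\le e^M\sqrt m\log n$ except with probability $2e^{-(\log n)^2/2}$. With \eqref{eq:R1} and $|RS|\le C_Mn^2$, this gives $\EE_0|RS|\le C_Mn^{5/6}\log^2n$.

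The Donsker--Varadhan inequality, Jensen's inequality and Hoeffding's lemma give
\[
n^{-1/2}\,\EE_0\bar S(\bY)\le\KL(P_0\|Q)+\log\EE_\QQ e^{S/\sqrt n}\le Cn^{1/3}\log n+C_M .
\]
So the right side of \eqref{eq:identity} is at most $C_Mn^{5/6}\log^2n$.

\medskip\noindent\textbf{Step 3. The left side.} For $\theta,\chi\in[0,1]$ and $u>0$,
\begin{equation}
\label{eq:pointwise}
\theta(u-1)-\chi\log u\ge\theta\chi(u-1-\log u)-(1-\chi)-(1-\theta)\log^+u .
\end{equation}
Since $\|\eta\|_2^2\le Cn$, both $\sum_i(1-\chi_i)$ and $\sum_i(1-\theta_i)$ are at most $Cn/M^2$. By Jensen's inequality, $q(\by^i)/q(\by)=\EE_\QQ[r_i\mid\by]\ge\exp\{-\EE_\QQ[\,|\eta_i|\mid\by]\}$. Hence
\[
\log^+u_i\le\log^+\frac{p(\bY^i)}{p(\bY)}+\EE_\QQ\big[\,|\eta_i|\mid\bY\big].
\]
We have $(\log^+x)^2\le x$ and $\EE_0\{p(\bY^i)/p(\bY)\}=1$, so $\sum_i\EE_0(\log^+u_i)^2\le Cn$. By Cauchy--Schwarz, $\sum_i\EE_0(1-\theta_i)\log^+u_i\le Cn/M$.

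Combine these bounds with \eqref{eq:u}, \eqref{eq:identity}, \eqref{eq:pointwise} and $1-\theta\chi\le(1-\theta)+(1-\chi)$. We obtain
\[
\frac1n\sum_i\EE_0(\widehat p_i-p_i^\star)^2\le C_Mn^{-1/6}\log^2n+\frac CM .
\]
Here $C$ depends only on $K$, $a$ and $b$, and $C_M$ depends also on $M$. Let $n\to\infty$ and then $M\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:random}}
\label{app:random}

\noindent\textbf{Step 1. The design conditions.} With probability tending to one, $\|X\|_\op\le K$ for a constant $K$, and $\delta_n\le n^{-1/4}$. The row sums $s_i$ are i.i.d.\ centered normal with variance bounded below, so $\|X\one\|_1\ge cn$ with probability tending to one. Each $\|X_j+X_l\|_2^2$ is a $\chi_m^2$ variable multiplied by a number at least $2\lambda_{\min}(\Sigma_n)/n$. By a union bound, all of these exceed some $c>0$ with probability tending to one.

Theorem~\ref{thm:main} applies to every sequence of designs satisfying these bounds, and we need it uniformly over them. For $G_1\ne G_0$, the infimum of $\bar d_n(G_0,G_1)$ over these designs has a positive lower limit. Otherwise some sequence of them would contradict Theorem~\ref{thm:ident}. All other bounds in Sections B.1--B.3 depend on the design only through $K$. This proves \eqref{eq:main}.

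\medskip\noindent\textbf{Step 2. From prediction to estimation.} Add an independent row $x=\Sigma_n^{1/2}z/\sqrt n$ with $z\sim\calN(0,I_n)$, together with its response. Apply Theorem~\ref{thm:pred} to the $m+1$ rows, conditionally on the design. The operator norm is bounded with probability tending to one, and the rows are exchangeable. Hence
\[
\EE_0\Big(\EE_\QQ[\psi(x^\top\bfbeta)\mid x,X,\bY]-\EE_0[\psi(x^\top\bfbeta_0)\mid x,X,\bY]\Big)^2\to0,
\]
where $\psi$ is the logistic function.

Let $\varrho(\bfbeta)=\bfbeta^\top\Sigma_n\bfbeta/n$ and $\lambda(t)=\EE\psi'(\sqrt t\,Z)$. Integration by parts gives $\EE_z[z\,\psi(x^\top\bfbeta)]=n^{-1/2}\lambda(\varrho(\bfbeta))\,\Sigma_n^{1/2}\bfbeta$. The coordinates of $z$ are orthonormal in $L^2$, and $\lambda_{\min}(\Sigma_n)$ is bounded below. So Bessel's inequality yields
\begin{equation}
\label{eq:bessel}
\frac1n\,\EE_0\Big\|\EE_\QQ\big[\lambda(\varrho(\bfbeta))\bfbeta\mid X,\bY\big]-\EE_0\big[\lambda(\varrho(\bfbeta_0))\bfbeta_0\mid X,\bY\big]\Big\|_2^2\to0 .
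\end{equation}

\medskip\noindent\textbf{Step 3. The two scale factors agree.} Put $\varrho_n(G)=\EE_G\varrho(\bfbeta)=(\mu^2\one^\top\Sigma_n\one+v\operatorname{tr}\Sigma_n)/n$. These functions of $G$ are bounded and equicontinuous. Since $n\varrho$ is $C\sqrt n$-Lipschitz, Lemma~\ref{lem:conc} shows that $|\varrho(\bfbeta)-\varrho_n(G)|>\varepsilon$ has exponentially small $\QQ$-probability. By Lemma~\ref{lem:KL} and \eqref{eq:main}, for every $\varepsilon>0$,
\[
\EE_0\,\QQ\big(|\varrho(\bfbeta)-\varrho_n(G_0)|>\varepsilon\mid X,\bY\big)\to0 .
\]
The coupling in Section B.3 and Lemma~\ref{lem:conc} also give $\varrho(\bfbeta_0)-\varrho_n(G_0)\to0$ in probability.

Thus both factors $\lambda(\varrho(\cdot))$ in \eqref{eq:bessel} may be replaced by the number $\lambda(\varrho_n(G_0))$, which is bounded away from zero. This proves $\EE_0\|\widehat\bfbeta-\bfbeta^\star\|_2^2=o(n)$. The equality in \eqref{eq:oracle} is the orthogonality property of conditional expectation.

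\medskip\noindent\textbf{Step 4. Fixed coefficients.} Let $\Sigma_n=I_n$. Then $XP$ has the law of $X$ for every permutation matrix $P$. So an equivariant estimator has the same risk at all permutations of $\bfbeta_0$, and this risk equals its Bayes risk under the uniform prior on those permutations. The Bayes rule $\bfbeta^\star$ for that prior is equivariant, and so is $\widehat\bfbeta$. The quantity under the supremum in \eqref{eq:equiv} is therefore the left side of \eqref{eq:oracle} for this prior.

Every sequence of vectors $\bfbeta_0\in[a,b]^n$ has a subsequence whose empirical distributions converge, and \eqref{eq:oracle} applies along it. This proves \eqref{eq:equiv}. \qed

\end{document}
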